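\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,times,hyperref}
\newcommand{\bR}{\mathbb R}\newcommand{\bE}{\mathbb E}\newcommand{\bP}{\mathbb P}
\newcommand{\cH}{\mathcal H}\newcommand{\cE}{\mathcal E}\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}\newcommand{\cL}{\mathcal L}\newcommand{\cG}{\mathcal G}
\newcommand{\Lag}{\mathscr L}\newcommand{\DG}{\mathscr D}\newcommand{\mcF}{\mathscr F}
\newcommand{\ps}[1]{\langle #1\rangle}\newcommand{\indic}{\mathbf 1}
\DeclareMathOperator{\KL}{KL}\DeclareMathOperator{\TV}{TV}\DeclareMathOperator{\Hel}{Hel}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\Var}{Var}\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dv}{div}\DeclareMathOperator{\prox}{prox}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
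\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{Duality Gaps for Log Concave Sampling and the Optimal Dimension Dependence in the Quantitative Anisotropic Isoperimetric Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sampling from a log concave distribution on $\bR^d$ is a convex problem over the Wasserstein space. Salim and Richt\'arik attached a Lagrangian to this problem and asked how its duality gap relates to known modes of convergence. We answer this question for the Lagrangian whose two variables are optimally coupled. If the primal gap or the dual gap of a distribution is $\varepsilon$, then, after a translation, its squared Hellinger distance to the target is $O(\sqrt{d\varepsilon})$. The constant is universal and the bound is sharp. When the target is uniform on a convex body $K$, the dual problem is the anisotropic isoperimetric problem. Our method shows that every set of finite perimeter with the volume of $K$ and isoperimetric deficit $\delta$ differs from a translate of $K$ by a relative volume $O(d\sqrt\delta)$. The factor $d$ is optimal. In comparison, the inequality of Figalli, Maggi and Pratelli has a factor of order $d^{17/2}$, and the order $d$ had been conjectured for convex sets. We also obtain the optimal stability of the Pr\'ekopa--Leindler inequality when one input is log concave.
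\end{abstract}

\section{Introduction}
Let $V:\bR^d\to(-\infty,+\infty]$ be convex, and consider the task of sampling from $\mu^\star\propto\exp(-V)$. The target minimizes the functional
\[
\cF(\mu):=\cH(\mu)+\cE_V(\mu),\qquad \cH(\mu):=\int\mu\log\mu,\qquad \cE_V(\mu):=\int V\,d\mu ,
\]
and Langevin algorithms can be analyzed as optimization algorithms for $\cF$~\cite{dmm}. The objective gap is $\KL(\mu|\mu^\star)$, which Pinsker's inequality turns into a guarantee in total variation.

If $V$ takes infinite values, the objective gap can be infinite at every iteration. For this reason, Salim and Richt\'arik~\cite{sr} analyzed the Proximal Stochastic Gradient Langevin Algorithm (PSGLA) through a duality gap. They left open the relation between this gap and known modes of convergence. The difficulty is that the Lagrangian linearizes the potential. What remains is the strict convexity of the entropy, which has to detect that mass is leaving the support of $\mu^\star$.

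The dual side of the same question is a classical problem. Let $K$ be a convex body with support function $h_K$, and let $E$ be a set of finite perimeter with outer normal $n_E$ and volume $|E|=|K|$. Define
\begin{equation}\label{eq:def-iso}
P_K(E):=\int_{\partial^*E}h_K(n_E),\qquad
\delta(E):=\frac{P_K(E)}{d|K|}-1,\qquad
\alpha(E):=\inf_{a\in\bR^d}\frac{|(E+a)\triangle K|}{|K|}.
\end{equation}
Wulff's anisotropic isoperimetric inequality $\delta(E)\ge0$ is weak duality for uniform sampling from $K$, see Section~\ref{sec:gaps}. Recovering the target from an almost optimal dual point means bounding $\alpha(E)$ by $\delta(E)$.

\subsection{Related works}
\paragraph{First, the strict convexity of the entropy has been quantified in transport distances.}
Cordero-Erausquin~\cite{ce} bounded the Bregman divergence of $\cH$ at a log concave distribution from below by a transport cost. Eldan~\cite{eldan} used stochastic localization to compare two log concave distributions with a small Brunn--Minkowski deficit. Eldan and Mikulincer~\cite{em}, building on Lehec~\cite{lehec}, expressed entropy deficits through a pair of martingales. Transport estimates do not control total variation in general, and converting them by a trace inequality is costly in high dimension. Indeed, a typical point of $[-1,1]^d$ lies at distance $O(1/d)$ from the boundary.

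\paragraph{Second, the dimension dependence of the quantitative isoperimetric inequality has been studied.}
Figalli, Maggi and Pratelli~\cite{fmp} proved $\alpha(E)\le C(d)\sqrt{\delta(E)}$ for all $K$ and $E$, with $C(d)$ of order $d^{17/2}$. For convex $E$, Segal~\cite{segal} obtained $d^{7/2}$. Kolesnikov and Milman~\cite{km} obtained $d^{11/4}$, which later bounds on the Kannan--Lov\'asz--Simonovits constant improve to $d^{5/2+o(1)}$, together with stronger results for symmetric convex sets. Harutyunyan~\cite{har} showed that the order $d$ is necessary, and conjectured that it suffices for convex sets. The logarithmic Brunn--Minkowski inequality recently announced in~\cite{oai} concerns pairs of symmetric convex bodies.

\paragraph{Finally, the stability of the Pr\'ekopa--Leindler inequality has been studied in fixed dimension.}
B\"or\"oczky and De~\cite{bd} treated log concave functions. Figalli, van Hintum and Tiba~\cite{fvt} obtained the sharp exponent $1/2$ for general functions. When one input is log concave, Machado and Ramos~\cite{mr} obtain this exponent together with the optimal dependence on the interpolation parameter. The constants in these results depend on $d$, and we are not aware that they determine the optimal dependence.

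\subsection{Contributions}
In summary, the sharp exponents are known, but the known dimension dependence for general sets is far from the lower bound.

{\em We determine this dependence up to a universal constant, assuming only that the target is log concave. The competing distribution or set is arbitrary. In particular, we prove $\alpha(E)\le Cd\sqrt{\delta(E)}$ for every convex body $K$ and every set $E$ of finite perimeter.}

Our contributions are the following.

$\bullet$ We prove a sharp inequality between the Hellinger distance and the convexity deficit of the entropy (Theorem~\ref{th:main}).

$\bullet$ We deduce that the primal gap and the dual gap each control the Hellinger distance, and we apply this to PSGLA (Corollaries~\ref{cor:gap} and~\ref{cor:psgla}).

$\bullet$ We obtain the optimal constants, up to a universal factor, in the stability of the Pr\'ekopa--Leindler inequality with one log concave input and of Wulff's inequality (Theorems~\ref{th:pl} and~\ref{th:wulff}).

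The proof avoids trace inequalities. We localize the target and the competitor simultaneously, so that they differ by a sum of random translations, one for each scale. Each translation is measured in the covariance of the localized target. Its cost is the square root of an effective dimension, which decays geometrically with the scale.

Section~\ref{sec:back} collects the facts that we use. Section~\ref{sec:gaps} introduces the gaps and the deficit. Section~\ref{sec:mom} bounds the cost of a translation, and Section~\ref{sec:main} states the main results. All proofs are in the appendix.

\section{Background}\label{sec:back}
We identify a distribution with its density, and write $\cH(X)$ for the entropy of the law of $X$. If $X\sim\rho$, then $\rho+a$ is the law of $X+a$. We set $\|x\|_M^2:=\ps{x,Mx}$ and $M:N:=\tr(M^TN)$. The norm of a matrix is the Frobenius norm, unless it is written $\|\cdot\|_{\rm op}$. The 2-Wasserstein distance is $W$, and
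\[
\Hel^2(\rho,\rho'):=1-\int\sqrt{\rho\rho'}\ \le\ \TV(\rho,\rho'):=\tfrac12\int|\rho-\rho'|\ \le\ \sqrt2\,\Hel(\rho,\rho').
\]
The letter $C$ denotes universal constants.

\subsection{Log concave distributions}
Given $Q\succeq0$, we call $\rho$ {\em $Q$-log concave} if $\rho\propto\exp(-\|x\|_Q^2/2-\psi)$ for a convex function $\psi$, possibly taking infinite values. Its covariance $\Sigma$ then satisfies $Q\preceq\Sigma^{-1}$~\cite{bl}. Hence the {\em effective dimension}
\[
D:=d-\tr(Q\Sigma)
\]
belongs to $[0,d]$. If $Q=I$, the optimal map $T$ from the standard Gaussian to $\rho$ satisfies $0\preceq\nabla T\preceq I$~\cite{caf}.

Every log concave $\rho$ satisfies $\Var_\rho(\log\rho)\le d$~\cite{fmw}. Moreover, if $f$ is smooth, $f$ and $\nabla f$ are in $L^2(\rho)$ and $\bE_\rho\nabla f=0$, then by~\cite{bk},
\begin{equation}\label{eq:bk}
\Var_\rho f\le\sum_i\|\partial_if\|_{H^{-1}}^2,\qquad \|g\|_{H^{-1}}:=\sup\{\bE_\rho(gu):\bE_\rho\|\nabla u\|^2\le1\}.
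\end{equation}

\subsection{Moment maps}\label{sec:momback}
We call $\rho=e^{-U}$ {\em regular} if it is centered, $U$ is smooth, and $\nabla^2U\succeq\epsilon I$ for some $\epsilon>0$. There is then a convex function $\varphi$ such that $\nabla\varphi$ pushes the probability density $e^{-\varphi}$ forward to $\rho$~\cite{cek}. It satisfies $\nabla^2\varphi\preceq I/\epsilon$~\cite{klartag,fathi}, and $\nabla\varphi$ is a smooth diffeomorphism of $\bR^d$~\cite{cef}. Set
\[
\tau:=\nabla^2\varphi\circ\nabla\varphi^*=(\nabla^2\varphi^*)^{-1},\qquad \dv_\rho\zeta:=\dv\zeta-\ps{\nabla U,\zeta}.
\]
The matrix field $\tau$ is a Stein kernel~\cite{fathi}, that is, $\dv_\rho\tau=-x$ columnwise. In particular, $\bE_\rho\tau=\Sigma$. With summation over repeated indices, the tensor $c_{ijk}:=\tau_{kl}\partial_l\tau_{ij}$ is symmetric, because it equals $\nabla^3\varphi\circ\nabla\varphi^*$. The operator
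\[
\cL u:=\dv_\rho(\tau\nabla u)=\tau:\nabla^2u-\ps{x,\nabla u}
\]
is a weighted Laplacian for the complete metric $\tau^{-1}\succeq\epsilon I$. By Chernoff's theorem~\cite{chernoff}, all its powers are essentially self-adjoint on $C_c^\infty\subset L^2(\rho)$.

\subsection{Stochastic localization}
Let $B$ be a Brownian motion in $\bR^d$ with filtration $(\mcF_t)$, and write $\bE_t:=\bE(\cdot|\mcF_t)$. A {\em control} is a progressive process $\Gamma_t\succ0$ such that $\Gamma$ and $\Gamma^{-1}$ are bounded. Set $Q_t:=\int_0^t\Gamma_sds$. For a compactly supported $\rho$, Eldan's process~\cite{eldan} is
\[
\rho_t\propto\exp\big(\ps{\theta_t^\rho,x}-\|x\|^2_{Q_t}/2\big)\rho,\qquad
d\theta_t^\rho=\Gamma_ta_t^\rho\,dt+\Gamma_t^{1/2}dB_t,\qquad \theta_0^\rho=0,
\]
where $a_t^\rho$ and $A_t^\rho$ denote the mean and the covariance of $\rho_t$. The process $\rho_t$ is a martingale. It is the conditional law of $a_\infty^\rho$ given $\mcF_t$. Omitting the superscript,
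\begin{gather}
da_t=A_t\Gamma_t^{1/2}dB_t,\qquad
dA_t=\int(x-a_t)^{\otimes2}\ps{x-a_t,\Gamma_t^{1/2}dB_t}\,d\rho_t-A_t\Gamma_tA_t\,dt,\label{eq:sde}\\
\bE\KL(\rho_s|\rho)=\tfrac12\,\bE\int_0^s\tr(\Gamma_tA_t)\,dt\quad\text{for every bounded stopping time }s.\label{eq:info}
\end{gather}
If $\Gamma\equiv I$ and $\cH(\rho)$ is finite, F\"ollmer's formula~\cite{lehec,em} reads, after the time change $t\mapsto t/(1+t)$,
\begin{equation}\label{eq:follmer}
\KL\big(\rho|N(a_0,I)\big)=\frac12\int_0^\infty\frac{\bE\|I-(1+t)A_t\|^2}{1+t}\,dt.
\end{equation}

\subsection{Assumption on $\mu^\star$ and $\mu$}
\begin{assumption}\label{as}
The target $\mu^\star\propto\exp(-V)$ is a log concave probability density on $\bR^d$. The probability density $\mu$ has a finite second moment and a finite entropy.
\end{assumption}

\section{Duality gaps and convexity of the entropy}\label{sec:gaps}
\subsection{Lagrangian function and duality gaps}
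Let $\cT(\mu,\nu)$ be the maximum of $\bE\ps{x,y}$ over the couplings of $x\sim\mu$ and $y\sim\nu$. We use the Lagrangian
\[
\Lag(\mu,\nu):=\cH(\mu)+\cT(\mu,\nu)-\cE_{V^*}(\nu)\ \le\ \cF(\mu).
\]
It is the Lagrangian of~\cite{sr} with the whole potential dualized and the coupling optimized. The functional $\cH+\cT$ is due to Santambrogio~\cite{san}.

If $\rho$ has finite Fisher information, let $\nu_\rho$ be the law of $-\nabla\log\rho(X)$ for $X\sim\rho$, and define
\[
\DG(\rho'|\rho):=\cH(\rho')-\cH(\rho)+\cT(\rho',\nu_\rho)-d.
\]
The {\em primal gap} is $\Lag(\mu,\nu_{\mu^\star})-\cF(\mu^\star)=\DG(\mu|\mu^\star)$. The Wolfe dual objective is
\[
\cG(\mu):=\cH(\mu)+d-\cE_{V^*}(\nu_\mu).
\]
By Young's inequality, the {\em dual gap} satisfies $\cF(\mu^\star)-\cG(\mu)\ge\DG(\mu^\star|\mu)$.

Weak duality $\cG(\mu)\le\cF(\mu^\star)$ is a Euclidean logarithmic Sobolev inequality, see~\cite{gentil}. If $V$ is the convex indicator of $K$, then $V^*=h_K$. If moreover $\mu$ is a vanishing Gaussian smoothing of the uniform law on a bounded set $E$ with $|E|=|K|$, the dual gap tends to $d\,\delta(E)$.

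\begin{remark}\label{rk}
Both gaps are invariant under translations of $\mu$. Optimizing the coupling is necessary for a bound that depends only on $d$. Indeed, let $\mu^\star=N(0,\operatorname{diag}(1,s^2))$, treat all of $V$ as the proximable term, and let $\mu$ be the image of $\mu^\star$ by $x\mapsto x+\epsilon(x_2,x_1)$. The gap of~\cite{sr} at $\mu$ and the optimal dual variable is $-\log(1-\epsilon^2)$. However, $\inf_a\Hel(\mu+a,\mu^\star)\to1$ as $s\to0$.
\end{remark}

\subsection{Convexity deficit}
We treat both gaps through one symmetric and affine invariant quantity. For $\lambda\in(0,1)$, set
\[
\Delta_\lambda(\mu,\mu^\star):=\sup_{X\sim\mu^\star,\,Y\sim\mu}
\frac{(1-\lambda)\cH(X)+\lambda\cH(Y)-\cH\big((1-\lambda)X+\lambda Y\big)}{\lambda(1-\lambda)},
\qquad \Delta:=\inf_\lambda\Delta_\lambda .
\]
The supremum is over all couplings. McCann's displacement convexity~\cite{mccann} states that the numerator is nonnegative for the optimal coupling. The next lemma bounds it from below by the size of a martingale.

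\begin{lemma}\label{lem:mart}
Let Assumption~\ref{as} hold, with $\mu$ and $\mu^\star$ compactly supported. Localize both with the same Brownian motion and the same control, and set $w_t:=a_t^\mu-a_t^{\mu^\star}$. Then
\[
\bE\int_0^\infty\|w_\infty-w_t\|^2_{\Gamma_t}\,dt\le2\Delta(\mu,\mu^\star).
\]
\end{lemma}
This adapts the martingale argument of~\cite{lehec,em} to random controls and arbitrary $\lambda$.

\section{Translations of a log concave distribution}\label{sec:mom}
We need to know how far a log concave distribution can be translated at a small cost in total variation. The starting point is a third order estimate.

\begin{lemma}\label{lem:tensor}
Let $\rho=e^{-U}$ be regular and $u\in C_c^\infty$. Set $H:=\nabla^2u$ and $\zeta:=\tau\nabla(\cL u+u)$. Then $\dv_\rho(\tau H\tau)=\zeta$, and
\[
\bE_\rho\big(\nabla^2U:\tau H\tau H\tau\big)\le\bE_\rho\tr\big((\nabla\zeta)^2\big).
\]
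\end{lemma}
To our knowledge, tensor estimates of this kind in moment coordinates originate in the work on the logarithmic Brunn--Minkowski inequality~\cite{oai}, and we claim no priority for the method. We give a full proof and use no result from~\cite{oai}.

\begin{lemma}\label{lem:transl}
Let $\rho$ be $Q$-log concave, with covariance $\Sigma$ and effective dimension $D$. For every $a\in\bR^d$,
\[
\TV(\rho,\rho+a)\le2\sqrt{1+D}\;\|a\|_{\Sigma^{-1}}.
\]
\end{lemma}

We also use the following estimate. It is due to Letwin~\cite{letwin}, and a closely related argument is due to Chen and Klartag~\cite{ck}. We include its short proof.

\begin{lemma}\label{lem:quad}
Let $\xi$ be log concave, centered, with identity covariance. Then $\Var\ps{\xi,M\xi}\le8\|M\|^2$ for every matrix $M$. Consequently, $\|\bE(\ps{a,\xi}\xi\xi^T)\|^2\le8\|a\|^2$ for every $a\in\bR^d$.
\end{lemma}

\section{Main results}\label{sec:main}
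All our results follow from one inequality.

\begin{theorem}\label{th:main}
Let Assumption~\ref{as} hold. Then
\[
\inf_{a\in\bR^d}\Hel^2(\mu+a,\mu^\star)\le C\sqrt{d\,\Delta(\mu,\mu^\star)}.
\]
\end{theorem}
The proof combines Lemmas~\ref{lem:mart}, \ref{lem:transl} and~\ref{lem:quad} to reach total variation $1/2$ when $d\Delta$ is a small constant. The general case follows by tensorization. Letting $\lambda$ tend to $0$ or to $1$ gives the two gaps.

\begin{corollary}\label{cor:gap}
Let Assumption~\ref{as} hold. Let $\varepsilon$ be the primal gap if $\mu^\star$ has finite Fisher information, or the dual gap if $\mu$ has finite Fisher information. Then
\[
\inf_a\Hel^2(\mu+a,\mu^\star)\le C\sqrt{d\varepsilon}.
\]
\end{corollary}

The primal dual analysis of~\cite{sr} controls the primal gap. In that setting, $V=F+G$, where $F$ is convex and $L$-smooth and $G$ is convex and lower semicontinuous. The function $e^{-V}$ has a locally integrable weak gradient, and $\int\|\nabla G\|^2d\mu^\star<\infty$. PSGLA iterates
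\[
x^{k+1/2}=x^k-\gamma g^k+\sqrt{2\gamma}\,\xi^{k+1},\qquad x^{k+1}=\prox_{\gamma G}(x^{k+1/2}),
\]
where the $\xi^k$ are independent standard Gaussian vectors, and $g^k$ is an unbiased estimate of $\nabla F(x^k)$ with variance at most $\sigma_F^2$. Let $\mu^r$ be the law of $x^r$.

\begin{corollary}\label{cor:psgla}
In this setting, let $\gamma\le1/L$ and $C_\star:=\int\|\nabla G\|^2d\mu^\star+2(Ld+\sigma_F^2)$. Then
\[
\min_{0\le j<k}\ \inf_a\Hel^4(\mu^{j+1/2}+a,\mu^\star)\le Cd\Big(\frac{W^2(\mu^0,\mu^\star)}{\gamma k}+\gamma C_\star\Big).
\]
\end{corollary}
This shows what the gap certifies without strong convexity. We do not claim that the rate is optimal for PSGLA.

We now turn to the geometric inequalities.

\begin{theorem}[Pr\'ekopa--Leindler]\label{th:pl}
Let $f,g$ be probability densities on $\bR^d$, with $f$ log concave. Let $\lambda\in(0,1)$, and let $h$ be measurable with $h((1-\lambda)x+\lambda y)\ge f(x)^{1-\lambda}g(y)^\lambda$ for all $x,y$. If $\int h\le1+\varepsilon$, then
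\[
\inf_a\int|g(x-a)-f(x)|\,dx\le C\sqrt{\frac{d\,\varepsilon}{\lambda(1-\lambda)}}.
\]
\end{theorem}
For indicator functions, this is a stability estimate for the Brunn--Minkowski inequality between a convex body and an arbitrary set.

\begin{theorem}[Anisotropic isoperimetry]\label{th:wulff}
For every convex body $K\subset\bR^d$ and every set $E$ of finite perimeter with $|E|=|K|$,
\[
\alpha(E)\le C\,d\,\sqrt{\delta(E)}.
\]
For every $d\ge2$, this fails for the cube if $Cd$ is replaced by a number smaller than $d/2$.
\end{theorem}
Theorem~\ref{th:wulff} is deduced from Theorem~\ref{th:pl}, which is deduced from Theorem~\ref{th:main}. Hence the exponent and the dimension dependence are optimal in all three. Smoothing the same example shows that they are optimal for the dual gap in Corollary~\ref{cor:gap}.

\section{Conclusion}
A duality gap of order $1/d$ identifies a log concave target up to translation, whatever its smoothness, support and conditioning. This threshold is sharp, and it determines the dimension dependence of the quantitative anisotropic isoperimetric inequality for arbitrary sets.

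Our proof uses the log concavity of one of the two distributions, and we do not know whether Theorem~\ref{th:pl} holds without it. We also leave open whether the smaller gap of~\cite{sr} satisfies Corollary~\ref{cor:gap} when $\mu^\star$ has identity covariance, which excludes the example of Remark~\ref{rk}.

\appendix
\part*{Appendix}
\section{Postponed proofs}
Throughout the appendix, $\pi:=\mu^\star$.

\subsection{Proof of Lemma~\ref{lem:mart}}
Fix $\lambda$ and $t$, and set $\ell:=\lambda(1-\lambda)$. Given $\mcF_t$, let $(X,Y)$ be the optimal coupling of $\pi_t$ and $\mu_t$. It is unique, hence depends measurably on its marginals. Let $Z:=(1-\lambda)X+\lambda Y$ have law $\kappa$ and conditional law $\kappa'$. Define
\[
\Lambda^\rho(\theta,Q):=\log\int e^{\ps{\theta,x}-\|x\|_Q^2/2}d\rho,\qquad
\theta_s:=(1-\lambda)\theta^\pi_s+\lambda\theta^\mu_s,\qquad z_s:=(1-\lambda)a^\pi_s+\lambda a^\mu_s .
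\]
We bound from both sides the quantity
\[
I:=\bE\big[\Lambda^\kappa(\theta_t,Q_t)-(1-\lambda)\Lambda^\pi(\theta^\pi_t,Q_t)-\lambda\Lambda^\mu(\theta^\mu_t,Q_t)\big].
\]

First, $d\theta_s=\Gamma_sz_sds+\Gamma_s^{1/2}dB_s$. Set $b_s:=\nabla_\theta\Lambda^\kappa(\theta_s,Q_s)$. By It\^o's formula, the drift of $\Lambda^\kappa(\theta_s,Q_s)$ is
\[
\ps{b_s,\Gamma_sz_s}-\tfrac12\|b_s\|^2_{\Gamma_s}\le\tfrac12\|z_s\|^2_{\Gamma_s}.
\]
Similarly, the drift of $\Lambda^\rho(\theta_s^\rho,Q_s)$ equals $\frac12\|a_s^\rho\|^2_{\Gamma_s}$ for $\rho\in\{\pi,\mu\}$. All integrands are bounded. Therefore
\begin{equation}\label{eq:Iup}
I\le-\frac\ell2\,\bE\int_0^t\|w_s\|^2_{\Gamma_s}ds.
\end{equation}

Second, the Gibbs variational principle gives
\[
\Lambda^\kappa(\theta_t,Q_t)\ge\bE_t\big[\ps{\theta_t,Z}-\tfrac12\|Z\|^2_{Q_t}\big]-\KL(\kappa'|\kappa).
\]
The corresponding relations for $(\pi,\pi_t,X)$ and $(\mu,\mu_t,Y)$ are equalities. We have $\bE\KL(\kappa'|\kappa)=\bE\cH(\kappa')-\cH(\kappa)$, and likewise for $\pi$ and $\mu$. Moreover, $\cH(\kappa')\le(1-\lambda)\cH(\pi_t)+\lambda\cH(\mu_t)$ by displacement convexity. These entropies are integrable by~\eqref{eq:info} and compactness of the supports. Hence
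\[
I\ge\ell\,\bE\big[-\ps{\theta_t^\mu-\theta_t^\pi,w_t}+\tfrac12\|Y-X\|^2_{Q_t}\big]-\ell\Delta_\lambda .
\]
Now $\theta_t^\mu-\theta_t^\pi=\int_0^t\Gamma_sw_sds$, and $\bE_t\|Y-X\|_{Q_t}^2\ge\|w_t\|_{Q_t}^2$. Combining with~\eqref{eq:Iup} gives $\bE\int_0^t\|w_t-w_s\|^2_{\Gamma_s}ds\le2\Delta_\lambda$. Let $t\to\infty$ using Fatou's lemma, and minimize over $\lambda$.

\subsection{Proof of Lemma~\ref{lem:tensor}}
Expectations are under $\rho$, and repeated indices are summed. For smooth vector fields $p,q$, one of them compactly supported, two integrations by parts give
\begin{equation}\label{eq:boch}
\bE(\dv_\rho p\,\dv_\rho q)=\bE\big(\partial_kp_i\,\partial_iq_k+\ps{p,\nabla^2U\,q}\big).
\end{equation}
Apply $\tau_{kl}\partial_l$ to the identity $\partial_i\tau_{ij}-\partial_iU\tau_{ij}=-x_j$. Since $\cL\tau_{jk}=\partial_ic_{ijk}-\partial_iU\,c_{ijk}$, we obtain
\begin{equation}\label{eq:Ltau}
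\cL\tau=\tau\nabla^2U\tau+N-\tau,\qquad N_{jk}:=\partial_i\tau_{kl}\,\partial_l\tau_{ij}.
\end{equation}

Set $f:=\cL u+u$ and $M:=\tau H\tau$. Differentiating $f$ gives
\begin{equation}\label{eq:df}
\dv_\rho(\tau He_j)=\partial_jf-\partial_j\tau:H.
\end{equation}
By the product rule and the symmetry of $c$,
\[
\dv_\rho(Me_k)=\tau_{kj}(\partial_jf-\partial_j\tau:H)+c_{ijk}H_{ij}=\zeta_k .
\]
This is the first claim. The matrix $S:=(\nabla\zeta)\tau$ is symmetric, because $S_{ij}=c_{ijk}\partial_kf+(\tau\nabla^2f\,\tau)_{ij}$.

We compute $P:=\bE(\nabla^2U:\tau H\tau H\tau)$ in two ways. First, apply~\eqref{eq:boch} to $p=Me_j$ and $q=\tau He_j$, and sum over $j$. By~\eqref{eq:df}, the left side is
\[
\bE\big(\ps{\zeta,\nabla f}-c_{ijk}H_{ij}\partial_kf\big)=\bE\big(\ps{\zeta,\nabla f}+M:\nabla^2f-S:H\big)=-\bE(S:H),
\]
where the last step uses $\dv_\rho M=\zeta$. Therefore
\begin{equation}\label{eq:P1}
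P=-\bE(S:H)-\bE I_1,\qquad I_1:=\partial_kM_{ij}\,\partial_i(\tau H)_{kj}.
\end{equation}
Second, pair~\eqref{eq:Ltau} with $H\tau H$ and integrate by parts:
\begin{equation}\label{eq:P2}
P=\bE(M:H)-\bE I_2,\qquad I_2:=c_{ijk}\partial_k(H\tau H)_{ij}+N:H\tau H.
\end{equation}

These scalar quantities are invariant under linear changes of coordinates. At a given point, choose coordinates in which $\tau=I$ and $H=\operatorname{diag}(h_i)$, and write $u_{ijk}$ for the third derivatives of $u$. By the symmetry of $c_{ijk}$ and $u_{ijk}$,
\begin{align*}
I_1&=\sum_{ijk}\big[u_{ijk}^2+3u_{ijk}c_{ijk}h_i+c_{ijk}^2(h_i^2+h_ih_j)\big],\\
I_2&=\sum_{ijk}\big[2u_{ijk}c_{ijk}h_i+c_{ijk}^2(h_i^2+h_ih_j)\big].
\end{align*}
It follows that
\[
2I_1-I_2=\frac12\sum_{ijk}\big(2u_{ijk}+c_{ijk}(h_i+h_j)\big)^2\ge0.
\]
In the same coordinates, $-2S:H-M:H\le\|S\|^2=\tr((\nabla\zeta)^2)$. Subtracting~\eqref{eq:P2} from twice~\eqref{eq:P1} concludes the proof.

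\subsection{Proof of Lemma~\ref{lem:transl}}
The proof is divided into four parts. In the first three, $\rho=e^{-U}$ is regular and expectations are under $\rho$.

\paragraph{Part I.} We collect some properties of the closure of $\cL$. By Lemma~\ref{lem:tensor}, every $u\in C_c^\infty$ satisfies
\[
\bE\big(u\,\cL(\cL+1)u\big)=\bE\|\tau^{1/2}\nabla^2u\,\tau^{1/2}\|^2.
\]
Since $C_c^\infty$ is a core for $\cL^2$, the operator $\cL(\cL+1)$ is nonnegative and its kernel consists of affine functions. This has two consequences.
\begin{itemize}
\item The spectrum of $-\cL$ lies in $\{0\}\cup[1,\infty)$, and the kernel of $\cL$ consists of constants.
\item The closure of $\cL(\cL+1)C_c^\infty$ in $L^2(\rho)$ contains every function orthogonal to the affine functions.
\end{itemize}
Next, \eqref{eq:boch} gives, for $f\in C_c^\infty$,
\begin{equation}\label{eq:graph}
\bE(\cL f)^2=q(f)+\bE\|\tau\nabla f\|^2_{\nabla^2U},\qquad q(f):=\bE\tr\big((\nabla(\tau\nabla f))^2\big).
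\end{equation}
With $S=\nabla(\tau\nabla f)\,\tau$, which is symmetric, we have $q(f)=\bE\|\tau^{-1/2}S\tau^{-1/2}\|^2$. Both terms on the right of~\eqref{eq:graph} are thus squared $L^2$ norms of linear differential expressions. Hence~\eqref{eq:graph} extends to the domain of $\cL$.

\paragraph{Part II.} Let $b:=\Sigma^{-1}a$. Let $\psi_1,\dots,\psi_m$ be smooth convex functions with gradients in $L^2(\rho)$. Assume that $\Psi:=\sum_j\psi_j$ satisfies $\nabla^2\Psi\preceq\nabla^2U$, and that $\nabla U\in L^2(\rho)$. We claim that
\begin{equation}\label{eq:claim}
\sum_j\big|\bE\ps{a-\tau b,\nabla\psi_j}\big|\le\big(\bE\,\tau:\nabla^2\Psi\big)^{1/2}\|a\|_{\Sigma^{-1}},
\qquad \bE\|\tau b\|^2_{\nabla^2U}\le\|a\|^2_{\Sigma^{-1}}.
\end{equation}
Apply~\eqref{eq:graph} to $f=\ps{b,x}$, for which $\cL f=-f$. This gives the second inequality, and also $q(\ps{b,x})\le\|a\|_{\Sigma^{-1}}^2$.

Let $g:=\ps{a,\nabla\varphi^*}-\ps{b,x}$. Then $\tau\nabla g=a-\tau b$, so $q(g)=q(\ps{b,x})$. The function $g$ is in $L^2(\rho)$, because $e^{-\varphi}$ has a finite second moment. The function $\cL g=\ps{b,x}-\ps{a,\nabla U}$ is in $L^2(\rho)$ too. By essential self-adjointness, $g$ is in the domain of $\cL$.

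Moreover, $\cL g$ is orthogonal to the affine functions. By Part~I, there are $u_n\in C_c^\infty$ such that $f_n:=(\cL+1)u_n$ satisfies $\cL f_n\to\cL g$. By~\eqref{eq:graph}, $q(f_n)\to q(g)$. By the spectral gap and the boundedness of $\tau$, we also have $\tau\nabla f_n\to a-\tau b$ in $L^2(\rho)$. Finally, Lemma~\ref{lem:tensor} and the Cauchy--Schwarz inequality give
\[
\sum_j\big|\bE\ps{\tau\nabla f_n,\nabla\psi_j}\big|=\sum_j\big|\bE(\tau\nabla^2u_n\tau:\nabla^2\psi_j)\big|
\le\big(\bE\,\tau:\nabla^2\Psi\big)^{1/2}q(f_n)^{1/2}.
\]
Letting $n\to\infty$ proves~\eqref{eq:claim}.

\paragraph{Part III.} Assume that $U=U_0+\Psi$, where $U_0$ is a quadratic polynomial with Hessian $Q\succ0$, and each $\psi_j$ is the exponential of an affine function. Then
\[
\bE\,\tau:\nabla^2\Psi=\bE\ps{x,\nabla\Psi}=d-\tr(Q\Sigma)=D.
\]
Each function $\ps{a,\nabla\psi_j}$ has a constant sign, and $\nabla\psi_j\nabla\psi_j^T=\psi_j\nabla^2\psi_j$. Using~\eqref{eq:claim} and the Cauchy--Schwarz inequality,
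\[
\bE|\ps{a,\nabla\Psi}|\le\sum_j|\bE\ps{a,\nabla\psi_j}|\le\big(\sqrt D+\sqrt{\bE\Psi}\big)\|a\|_{\Sigma^{-1}}.
\]
The variable $\ps{a,\nabla U_0}$ has mean $-\bE\ps{a,\nabla\Psi}$ and variance $\ps{a,Q\Sigma Qa}\le\|a\|^2_{\Sigma^{-1}}$. Therefore
\begin{equation}\label{eq:soft}
\TV(\rho,\rho+a)\le\tfrac12\bE|\ps{a,\nabla U}|\le\big(\sqrt D+\sqrt{\bE\Psi}+\tfrac12\big)\|a\|_{\Sigma^{-1}}.
\end{equation}
By translation, \eqref{eq:soft} also holds if $\rho$ is not centered.

\paragraph{Part IV.} Let $\{l_1\le0,\dots,l_m\le0\}$ be a polytope with nonempty interior, defined by nonconstant affine functions. Take $\psi_j=e^{\beta l_j}$ and let $\beta\to\infty$. By dominated convergence, $\bE\Psi\to0$, and the normalized density converges in total variation and with its moments. We obtain the bound $(\sqrt D+\frac12)\|a\|_{\Sigma^{-1}}$ for $e^{-U_0}$ restricted to the polytope. By the same kind of approximation, it holds for every probability density proportional to $e^{-U_0}$ on a convex set, with $Q\succeq0$.

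A general $\rho\propto\exp(-\|x\|^2_Q/2-\psi)$ is the marginal of the density proportional to $\exp(-\|x\|_Q^2/2-t)\indic_{t\ge\psi(x)}$ on $\bR^{d+1}$. This density has effective dimension $D+1$. Let $\tilde\Sigma$ be its covariance. The vector $\tilde a:=\tilde\Sigma(\Sigma^{-1}a,0)$ projects to $a$ and satisfies $\|\tilde a\|_{\tilde\Sigma^{-1}}=\|a\|_{\Sigma^{-1}}$. Since marginalization decreases total variation, the lemma follows.

\subsection{Proof of Lemma~\ref{lem:quad}}
By approximation, we may assume that the law of $\xi$ is regular and that $M$ is symmetric and invertible. Let $\rho$ be the law of $x=|M|^{1/2}\xi$, so that $\Sigma=|M|$. Then $\ps{\xi,M\xi}=\ps{x,Ox}$, where $O:=\operatorname{sign}M$ is orthogonal. Inequality~\eqref{eq:bk} and the Stein identity give $\Var\ps{x,Ox}\le4\bE_\rho\|\tau\|^2$.

Set $\Theta:=\sum_{ij}\|\nabla\tau_{ij}\|_\tau^2$. At a point where $\tau=\operatorname{diag}(s_i)$ in an orthonormal basis, the matrix $N$ of~\eqref{eq:Ltau} satisfies
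\[
\tau:N=\sum_{ijk}c_{ijk}^2\frac{s_i}{s_js_k}\ge\sum_{ijk}\frac{c_{ijk}^2}{s_k}=\Theta,
\]
by symmetrizing in $i,j$. Hence~\eqref{eq:Ltau} gives $\frac12\cL\|\tau\|^2\ge2\Theta-\|\tau\|^2$.

Integrate this against cutoffs $\chi_R=\chi(\cdot/R)$. Since $\tau$ is bounded and $\cL\chi_R\to0$ boundedly, we get $2\bE\Theta\le\bE\|\tau\|^2$. The spectral gap of $\cL$ gives $\bE\|\tau\|^2-\|\Sigma\|^2\le\bE\Theta$. Thus $\bE\|\tau\|^2\le2\|M\|^2$, which proves the first claim.

The second claim follows by duality, since $\bE(\ps{a,\xi}\ps{\xi,M\xi})\le\sqrt8\,\|a\|\|M\|$.

\subsection{Proof of Theorem~\ref{th:main}}
The proof is divided into six parts. The first five establish the following statement.
\begin{quote}
$(\ast)$ There is a universal $\eta>0$ such that, if $\mu$ and $\pi$ are compactly supported and $\Delta(\mu,\pi)\le\eta^2/d$, then $\TV(\mu,\pi+a)\le1/2$ for some $a$.
\end{quote}
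The constants $C$ below do not depend on $\eta$. By affine invariance, we assume that $\pi$ has identity covariance. Set
\[
t_0:=\eta/d,\qquad t_k:=t_0+k,\qquad n:=\lceil\log(d^2/\eta^3)\rceil,\qquad T:=t_n .
\]

Write $A_t:=A_t^\pi$, and localize $\pi$ with $\Gamma_t=A_t^{-1}$ up to the following stopping time $S$. Let $u(t)$ be the largest multiple of $t_0$ strictly smaller than $t$. Then $S$ is the minimum of $T$ and the first time $t$ at which
\[
\|A_{u(t)}^{-1/2}A_tA_{u(t)}^{-1/2}-I\|_{\rm op}\ge1/2.
\]
For $t>S$, set $\Gamma_t:=Q_T$ if $S=T$, and $\Gamma_t:=I$ otherwise. Up to time $S$, the matrices $A_t$ and $A_t^{-1}$ are bounded by deterministic constants. Hence the process is well defined and $\Gamma$ is a control.

We localize $\mu$ with the same control and Brownian motion. By Lemma~\ref{lem:mart},
\begin{equation}\label{eq:v}
\int_0^\infty\bE v_t\,dt\le2\Delta,\qquad v_t:=\bE_t\|w_\infty-w_t\|^2_{\Gamma_t}.
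\end{equation}

\paragraph{Part I.} We show that $\bP(S<T)\le\eta/d$ for small $\eta$. Fix a multiple $u$ of $t_0$, condition on $\mcF_u$, and use coordinates in which $A_u=I$. For $u\le t\le(u+t_0)\wedge S$, \eqref{eq:sde} writes $A_t-I$ as a martingale $M_t$ plus a drift of operator norm at most $3t_0/2\le1/4$. For a unit vector $e$, Lemma~\ref{lem:quad} bounds the rate of the quadratic variation of $\ps{e,M_te}$ by $8\ps{e,A_te}^2\le18$.

If the exit occurs in this interval, then $\|M_t\|_{\rm op}\ge1/4$ at the exit time. Hence $|\ps{e,M_te}|\ge1/8$ for some $e$ in a fixed $1/4$-net of the sphere of size $9^d$. By the exponential martingale inequality and a union bound,
\[
\bP(S<T)\le2\,(T/t_0+1)\,9^d\,e^{-d/(2304\eta)}.
\]
For small $\eta$, this is at most $\eta/d$ for all $d$.

The distribution $\pi_t$ is $Q_t$-log concave. By~\eqref{eq:sde}, its effective dimension $D_t:=d-\tr(Q_tA_t)$ has drift $-D_t$ up to time $S$. Since $0\le D_t\le d$, we get for $t\le T$
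\begin{equation}\label{eq:D}
\bE(D_t\indic_{S\ge t})\le de^{-t},\qquad \bE D_{t\wedge S}\le de^{-t}+1 .
\end{equation}

\paragraph{Part II.} Let $\sigma$ be the first $t\in[t_0,S]$ such that $v_t\ge1$, with $\sigma=\infty$ if there is none. We show that $\bP(\sigma<\infty)\le12\eta$.

If $\sigma<\infty$, the definition of $S$ gives $A_s\preceq6A_\sigma$ for $s\in[\sigma-t_0,\sigma]$. Hence $Q_\sigma\succeq t_0A_\sigma^{-1}/6$. By~\eqref{eq:v} and the orthogonality of martingale increments,
\[
2\Delta\ge\bE\int_0^\sigma\|w_\infty-w_s\|^2_{\Gamma_s}ds
\ge\bE\big(\indic_{\sigma<\infty}\|w_\infty-w_\sigma\|^2_{Q_\sigma}\big)
\ge\frac{t_0}6\,\bE(\indic_{\sigma<\infty}v_\sigma).
\]
The process $v$ is continuous up to time $S$, so $v_\sigma\ge1$. The claim follows.

\paragraph{Part III.} We bound the cost of the translations accumulated between $t_0$ and $T$. For $t\le S$, \eqref{eq:sde} gives
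\[
dw_t=A_t^{1/2}R_t\,dB_t,\qquad R_t:=A_t^{-1/2}(A_t^\mu-A_t)A_t^{-1/2}.
\]
Let $X:=a^\pi_\infty$. Since $a^\mu_\infty=X+w_\infty$, the conditional covariances given $\mcF_t$ satisfy
\[
A_t^\mu-A_t=\Cov_t(w_\infty,X)+\Cov_t(X,w_\infty)+\Cov_t(w_\infty).
\]
By Bessel's inequality, $\|R_t\|\le2\sqrt{v_t}+v_t$. For $t\ge t_0$, define the martingale
\[
m_t:=\int_{t_0}^t\indic_{\{s\le S,\ v_s\le1\}}\,dw_s .
\]
Then $dm_t=A_t^{1/2}R'_tdB_t$, with $\|R'_t\|^2\le9v_t$.

Fix $k<n$. For $t\in[t_k,t_{k+1}]$, set $p_t:=A_{t\wedge S}^{-1/2}(m_t-m_{t_k})$. Let $J_t:=\int\ps{p_t,\xi}\,\xi\xi^Td\pi_t$, where $\xi=A_t^{-1/2}(x-a_t^\pi)$. Apply It\^o's formula to the function $(y,A)\mapsto\ps{y,A^{-1}y}$. Before time $S$, the drift of $\|p_t\|^2$ is
\[
\|p_t\|^2+\|R'_t-J_t\|^2\le17\|p_t\|^2+18v_t,
\]
where we used $\|J_t\|^2\le8\|p_t\|^2$ from Lemma~\ref{lem:quad}. After time $S$, the process is constant. By Gronwall's lemma,
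\begin{equation}\label{eq:incr}
\bE\|m_{t_{k+1}}-m_{t_k}\|^2_{A^{-1}_{t_{k+1}\wedge S}}\le C\epsilon_k,\qquad \epsilon_k:=\int_{t_k}^{t_{k+1}}\bE v_t\,dt .
\end{equation}

Consider the random distributions $\nu_k:=\bE_{t_0}(\pi_{t_k\wedge S}+m_{t_k})$. By the martingale property, $\nu_k=\bE_{t_0}(\pi_{t_{k+1}\wedge S}+m_{t_k})$. Convexity of total variation, Lemma~\ref{lem:transl}, \eqref{eq:D} and~\eqref{eq:incr} give
\[
\bE\TV(\nu_k,\nu_{k+1})\le\bE\TV\big(\pi_{t_{k+1}\wedge S}+m_{t_k},\ \pi_{t_{k+1}\wedge S}+m_{t_{k+1}}\big)\le C\sqrt{(2+de^{-k})\,\epsilon_k}.
\]
We sum over $k$, and use the Cauchy--Schwarz inequality, \eqref{eq:v} and $n\le Cd\log(1/\eta)$:
\begin{equation}\label{eq:tele}
\bE\TV(\nu_0,\nu_n)\le C\sqrt{(n+d)\Delta}\le C\sqrt\eta .
\end{equation}

\paragraph{Part IV.} We compare $\mu_T$ and $\pi_T$ with Gaussian distributions. First, let $\rho$ be centered and $I$-log concave, with effective dimension $D\le1/4$. We claim that
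\begin{equation}\label{eq:gauss}
\KL\big(\rho|N(0,I)\big)\le8\sqrt{dD}.
\end{equation}
Let $\Phi$ be the optimal map from the standard Gaussian density $\phi$ to $\rho$, and take expectations under $\phi$. Since $0\preceq\nabla\Phi\preceq I$, the Gaussian Poincar\'e inequality gives $d-D\le\bE\|\nabla\Phi\|^2\le\bE\tr\nabla\Phi$. Thus $\omega:=\tr(I-\nabla\Phi)\ge0$ has mean at most $D$.

The variable $\Xi:=-\log\det\nabla\Phi=\log\rho(\Phi)-\log\phi$ is nonnegative and has variance at most $4d$. It is at most $2\omega$ when $\omega\le1/2$, and $\bP(\omega>1/2)\le2D$. Hence
\[
\bE\Xi\le2D+2D\,\bE\Xi+\sqrt{8dD}.
\]
Since $\KL(\rho|N(0,I))=\bE\Xi-D/2$, this proves~\eqref{eq:gauss}.

Now consider the $\mcF_T$-measurable event
\[
\Omega_0:=\{S=T,\ \sigma=\infty,\ D_T\le\eta^2/d\}.
\]
By Parts~I and~II, \eqref{eq:D} and the choice of $n$, we have $\bP(\Omega_0^c)\le14\eta$. For $\rho\in\{\pi,\mu\}$, set $K^\rho:=\KL(\rho_T|N(a_T^\rho,Q_T^{-1}))$. On $\Omega_0$, \eqref{eq:gauss} gives $K^\pi\le8\eta$.

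On $\Omega_0$, use coordinates in which $Q_T=I$. Then $\Gamma_{T+r}=I$ and $Q_{T+r}=(1+r)I$. We apply~\eqref{eq:follmer} to $\mu_T$ and $\pi_T$, conditionally on $\mcF_T$:
\[
K^\mu\le2K^\pi+\bE_T\int_0^\infty(1+r)\|A^\mu_{T+r}-A_{T+r}\|^2dr=2K^\pi+\bE_T\int_T^\infty Q_t:d[w]_t .
\]
Here $[w]$ is the matrix quadratic variation of $w$. By Fubini's theorem, $\bE\int_0^\infty Q_t:d[w]_t=\int_0^\infty\bE v_t\,dt\le2\Delta$. Hence $\bE(K^\mu\indic_{\Omega_0})\le C\eta$. The two Gaussian distributions differ by the translation $w_T$, so Pinsker's inequality yields
\begin{equation}\label{eq:term}
\bE\big(\indic_{\Omega_0}\TV(\mu_T,\pi_T+w_T)\big)\le C\sqrt\eta .
\end{equation}

\paragraph{Part V.} Let $s:=t_0\wedge S$. On $\Omega_0$, we have $w_T=w_s+m_T$. Therefore~\eqref{eq:term} gives
\[
\bE\TV(\mu_S,\ \pi_S+w_s+m_T)\le C\sqrt\eta.
\]
The conditional expectations of these two distributions given $\mcF_{t_0}$ are $\mu_s$ and $\nu_n+w_s$. Since $\nu_0=\pi_s$, inequality~\eqref{eq:tele} gives $\bE\TV(\mu_s,\pi_s+w_s)\le C\sqrt\eta$.

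Before time $s$, we have $\tr(\Gamma_tA_t)=d$ and $\tr(\Gamma_tA_t^\mu)\le2d+2v_t$. By~\eqref{eq:info},
\[
\bE\KL(\pi_s|\pi)\le\eta/2,\qquad\bE\KL(\mu_s|\mu)\le\eta+2\Delta .
\]
Using Pinsker's inequality again, $\bE\TV(\mu,\pi+w_s)\le C\sqrt\eta$. For small $\eta$, some realization of $w_s$ proves $(\ast)$.

\paragraph{Part VI.} We deduce the theorem. Assume first that the supports are compact. By superadditivity of $\cH$, we have $\Delta(\mu^{\otimes N},\pi^{\otimes N})\le N\Delta$. If $N^2d\Delta\le\eta^2$, then $(\ast)$ applies in dimension $Nd$. It gives $a_1,\dots,a_N$ such that
\[
\prod_{i=1}^N\big(1-\Hel^2(\mu,\pi+a_i)\big)\ge1/2 .
\]
Hence $\inf_a\Hel^2(\mu,\pi+a)\le1/N$. Optimizing over the admissible integers $N\ge1$ proves the theorem. If there is none, then $d\Delta>\eta^2$ and the bound is trivial.

In general, fix $\lambda$. Write $\pi=(1-\epsilon)\pi'+\epsilon\pi''$ and $\mu=(1-\epsilon)\mu'+\epsilon\mu''$, where $\pi'$ and $\mu'$ are the conditional laws on balls of mass $1-\epsilon$. Extend any coupling of $\pi',\mu'$ by the independent coupling $(X'',Y'')$ of $\pi'',\mu''$. Convolution decreases $\cH$, so
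\[
\cH\big((1-\lambda)X''+\lambda Y''\big)\le(1-\lambda)\cH(X'')+\lambda\cH(Y'')+d\log2 .
\]
Moreover, $\cH$ is convex under mixtures, and $\cH(\pi)=(1-\epsilon)\cH(\pi')+\epsilon\cH(\pi'')+o(1)$ as $\epsilon\to0$, and likewise for $\mu$. Therefore $(1-\epsilon)\Delta_\lambda(\mu',\pi')\le\Delta_\lambda(\mu,\pi)+o(1)$. Apply the compact case, let $\epsilon\to0$, and minimize over $\lambda$.

\subsection{Proof of Corollary~\ref{cor:gap}}
Let $(\rho,\rho')$ be $(\pi,\mu)$ for the primal gap and $(\mu,\pi)$ for the dual gap, so that $\DG(\rho'|\rho)\le\varepsilon$. Let $\rho^s:=\rho*N(0,sI)=e^{-U}$. Then $\nabla^2U\preceq I/s$. For any coupling of $X\sim\rho^s$ and $Y\sim\rho'$, the variable $Z=(1-\lambda)X+\lambda Y$ satisfies
\[
-\cH(Z)\le\bE U(Z)\le-\cH(\rho^s)+\lambda\big(\cT(\rho',\nu_{\rho^s})-d\big)+\frac{\lambda^2}{s}\,\bE\big(\|X\|^2+\|Y\|^2\big).
\]
Letting $\lambda\to0$ gives $\Delta(\rho',\rho^s)\le\DG(\rho'|\rho^s)$.

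The score of $\rho^s$ is a conditional expectation of the score of $\rho$. By gluing couplings, $\cT(\rho',\nu_{\rho^s})\le\cT(\rho',\nu_\rho)$. As $s\to0$, we have $\rho^s\to\rho$ in total variation, and $\cH(\rho^s)\to\cH(\rho)$ by de Bruijn's identity. One of $\rho^s,\rho'$ is log concave, and $\Delta$ is symmetric. Apply Theorem~\ref{th:main} to this pair and let $s\to0$.

\subsection{Proof of Corollary~\ref{cor:psgla}}
We follow the argument of~\cite{sr}, with a different dual variable. The forward step satisfies, by~\cite[Lemma 7]{sr} and~\cite{dmm},
\[
W^2(\mu^{j+1/2},\pi)\le W^2(\mu^j,\pi)-2\gamma\big[(\cE_F+\cH)(\mu^{j+1/2})-(\cE_F+\cH)(\pi)\big]+2\gamma^2(Ld+\sigma_F^2).
\]
Let $x\sim\mu^{j+1/2}$. Couple it with $x^\star\sim\pi$ optimally for $W$, and with $\bar x\sim\pi$ so as to maximize $\bE\ps{x,\nabla V(\bar x)}$. Set $\bar y:=\nabla G(\bar x)$, and write $x':=\prox_{\gamma G}(x)=x-\gamma y'$ with $y'\in\partial G(x')$. The subgradient inequalities at $x'$ and at $\bar x$ give
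\begin{align*}
\|x'-x^\star\|^2&=\|x-x^\star\|^2-2\gamma\ps{y',x'-x^\star}-\gamma^2\|y'\|^2\\
&\le\|x-x^\star\|^2-2\gamma\big(G(\bar x)-G(x^\star)+\ps{\bar y,x-\bar x}\big)+\gamma^2\|\bar y\|^2 .
\end{align*}
Take expectations and add the forward step. Using $F(x)-F(\bar x)\ge\ps{\nabla F(\bar x),x-\bar x}$ and $\bE\ps{\nabla V(\bar x),\bar x}=d$, we get
\[
W^2(\mu^{j+1},\pi)\le W^2(\mu^j,\pi)-2\gamma\DG(\mu^{j+1/2}|\pi)+\gamma^2C_\star .
\]
Sum over $j<k$ and apply Corollary~\ref{cor:gap}.

\subsection{Proof of Theorem~\ref{th:pl}}
We may assume that $g$ is bounded and compactly supported. Indeed, truncating $g$ and renormalizing $g$ and $h$ changes $\varepsilon$ by an arbitrarily small amount.

On $\bR^{d+1}$, define $\tilde f(x,t):=e^{-t}\indic_{\{e^{-t}\le f(x)\}}$, and similarly $\tilde g$ and $\tilde h$. Their marginals are $f$, $g$ and $h$. The pair $(\tilde f,\tilde g)$ satisfies Assumption~\ref{as}. For any coupling of $X\sim\tilde f$ and $Y\sim\tilde g$, the point $Z=(1-\lambda)X+\lambda Y$ belongs to $\{\tilde h>0\}$. Hence
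\[
-\cH(Z)\le\bE Z_{d+1}+\log\int\tilde h\le-(1-\lambda)\cH(X)-\lambda\cH(Y)+\varepsilon .
\]
Thus $\Delta(\tilde g,\tilde f)\le\varepsilon/(\lambda(1-\lambda))$, and Theorem~\ref{th:main} applies.

It remains to compare the two distances. We have $\tilde f=e^{-t}\indic_A$, and a translate of $\tilde g$ has the form $c\,e^{-t}\indic_{A'}$. Let $m:=\int_{A\cap A'}e^{-t}$. Since $m\le1$ and $cm\le1$,
\[
1-\TV=\min(m,cm)\ge cm^2=(1-\Hel^2)^2 .
\]
Therefore $\TV\le2\Hel^2$ for this pair. Taking marginals concludes the proof.

\subsection{Proof of Theorem~\ref{th:wulff}}
Normalize $|E|=|K|=1$, with the origin in the interior of $K$. A set of finite perimeter and finite volume is an $L^1$ limit of smooth bounded open sets whose anisotropic perimeters converge~\cite{maggi}. We may therefore assume that $E$ is smooth, bounded and open. Then $|E+sK|=1+sP_K(E)+o(s)$ as $s\downarrow0$. With $\lambda=1/(1+s)$,
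\[
|(1-\lambda)K+\lambda E|=(1+s)^{-d}|E+sK|=1+s\,d\,\delta(E)+o(s),\qquad\lambda(1-\lambda)=s+o(s).
\]
Apply Theorem~\ref{th:pl} to the indicator functions of $K$, $E$ and $(1-\lambda)K+\lambda E$. Letting $s\to0$ gives $\alpha(E)\le C\sqrt{d^2\delta(E)}$.

For optimality, we use boxes, as in~\cite{har}. Let $K$ be a unit cube and $m:=\lfloor d/2\rfloor$. Let $E$ be a parallel box with $m$ sides of length $e^s$, $m$ sides of length $e^{-s}$, and a side of length $1$ if $d$ is odd. Then
\[
\alpha(E)=2(1-e^{-ms}),\qquad \delta(E)=\frac{2m}{d}(\cosh s-1).
\]
As $s\downarrow0$, the ratio $\alpha(E)/\sqrt{\delta(E)}$ tends to $2\sqrt{md}\ge d/2$.

\end{document}
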